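# Hitting Times and the Coupling Gain of Saddle Flows for Distributed Feedback-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the distributed saddle flow of Chang, Colombino, Cortés and Dall'Anese, which steers a static linear plant to the solution of an output-constrained convex program while each measurement reaches only some actuators. Convergence is known for strongly convex costs under a linear matrix inequality (LMI) that requires strong coupling. Assuming compact input sets, Slater's condition and connected undirected graphs, we prove three results. First, for strongly convex costs, a strictly weaker frequency condition can replace the LMI. Second, this condition gives an explicit test at each actuator. For sensors with one reader, and more generally for "balanced" sensors, the test depends on the standard deviation of mean hitting times. Its constant is optimal for such a sensor whenever another sensor is broadcast. On complete graphs with $n$ actuators it can reduce the certified gain by a factor $\sqrt n/2$. Third, a local change of the primal update, with one designated reader per sensor, removes both the coupling condition and strong convexity.

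**Index Terms**—Distributed control, feedback optimization, saddle flows, absolute stability

## I. Introduction and Problem Formulation

This paper asks how strongly a group of actuators must be coupled in order to optimize a plant that none of them observes completely. The plant is
$$y=Ax+w,\tag{1}$$
where $x$ stacks the inputs $x_i\in\mathbb R^{N_i}$ of $n\ge2$ actuators, $y\in\mathbb R^m$ is measured by $m$ sensors, and $w$ is constant and unknown. The desired operating point solves
$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad y\le b,\qquad \mathcal X=\prod_i\mathcal X_i.\tag{2}$$
Actuator $i$ knows $f_i$, $\mathcal X_i$ and the sensitivities $a_i^k=\nabla_{x_i}y_k$. Sensor $k$ reports only to a set $S_k$ of *readers*.

Chang, Colombino, Cortés and Dall'Anese [1] introduced a saddle flow for this problem in which the actuators run consensus on the multipliers. They prove convergence for strongly convex costs under an LMI [1, Theorem III.3], and leave its tightening open. To our knowledge, that LMI is still the best guarantee for the algorithm.

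Later work, partly surveyed in [2], treats dynamic plants with centralized controllers [3], distributed model-free control with convergence to a neighborhood [4], and zeroth-order methods for coupled constraints with guarantees for averaged iterates [5]. Phase lead [6] and state augmentation [7] remove strict convexity from saddle flows. Neither addresses a constraint whose value reaches most actuators only through the lag of a consensus protocol.

We improve on [1] in three ways.

1. Theorem III.3 gives a strictly weaker convergence condition for the same algorithm and the same class of problems.
2. Theorem III.5 proves convergence for $r_i$-strongly convex costs if $\sum_k\sigma_ka_i^ka_i^{k\top}\prec2r_iI$ for every $i$, where $\sigma_k$ is an explicit graph quantity. Theorem III.6 shows that the constant 2 is optimal in two settings: on any graph, for a balanced sensor accompanied by a broadcast one, and on vertex-transitive graphs with $n\ge3$ and a private sensor at each actuator.
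3. Theorem III.7 gives a modified algorithm that converges for merely convex costs and arbitrary positive edge weights. It uses one reader per sensor and locally tuned parameters. After a setup step, it exchanges the same messages as [1].

The algorithm (4) and the function $V$ below come from [1]. We also use Popov and Zames–Falb multipliers [8], integral quadratic constraints [9], and Krasovskii's idea of applying passivity to velocities [10], [11]. The auxiliary state in Section III-D is that of [7], a form of the phase lead in [6]. The new ingredients are the multipliers that attain the optimal constant, the matching periodic orbits, and the hitting-time predictor with its Lyapunov function.

## II. Preliminaries

We write $\mathbf 1$ for the vector of ones, $v_\perp$ for the component of $v$ orthogonal to $\mathbf 1$, $v^*$ for the conjugate transpose, and $\mathrm j=\sqrt{-1}$. The Fourier transform is $\hat u(\omega)=\int e^{-\mathrm j\omega t}u(t)\,dt$. The normal cone of a closed convex set $\mathcal C$ is $\mathcal N_{\mathcal C}$.

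Let $L$ be the Laplacian of a connected, undirected, weighted graph, with pseudoinverse $L^\dagger$ and smallest positive eigenvalue $\mu$. Let $S$ be a set of $q\ge1$ nodes, with indicator vector $s$ and complement $U$. Since $\|s_\perp\|^2=q(n-q)/n$, every $v\in\mathbb C^n$ satisfies
$$\Big\|\frac{s^\top v}q\mathbf 1-v\Big\|^2=\|v_\perp\|^2+\frac n{q^2}|s^\top v_\perp|^2\le\frac nq\|v_\perp\|^2\le\frac n{q\mu}v^*Lv.\tag{3}$$

The block $L_{UU}$ is positive definite and has an entrywise nonnegative inverse. Let $\Theta\in\mathbb R^{n\times n}$ be this inverse padded with zeros. Then $h=\Theta\mathbf 1$ lists the mean times for the random walk with generator $-L$ to hit $S$. Let $\bar h$ and $\varsigma=\|h_\perp\|/\sqrt n$ be the mean and standard deviation of its entries.

We call $S$ **balanced** if every vector in $\mathcal K=\operatorname{span}\{s,Ls,L^2s,\dots\}$ is constant on $S$. Singletons and the full node set are always balanced. So are orbits of groups of weight-preserving automorphisms, and hence all nonempty subsets of a uniformly weighted complete graph.

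The space $\mathcal K$ contains $\mathbf 1$ and $L^\dagger s$. If $S$ is balanced and $c$ is the value of $L^\dagger s$ on $S$, then $\frac nq(c\mathbf 1-L^\dagger s)$ vanishes on $S$, and its image under $L$ equals one on $U$. This vector is therefore $h$, which gives
$$\sqrt n\,\|L^\dagger s\|=q\varsigma .$$

All our dynamics have the form $\dot u\in\Phi(u)-\mathcal N_{\mathcal C}(u)$, where $\Phi$ is an affine map minus the gradient of a convex $C^1$ function. They are Lipschitz perturbations of maximal monotone flows. Each initial point in $\mathcal C$ thus has a unique global solution, which depends continuously on that point [12, Ch. III]. Moreover, $\|\dot u\|\le\|\Phi(u)\|$ almost everywhere. Bounded solutions are therefore Lipschitz and have forward invariant limit sets. Relations involving derivatives are understood almost everywhere.

## III. Distributed Optimization with Feedback

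**Assumption 1. *(Optimization problem).*** *Each $\mathcal X_i$ is compact and convex. Each $f_i$ is $C^1$ and $r_i$-strongly convex near $\mathcal X_i$, where $r_i=0$ means convex. Some $x\in\mathcal X$ satisfies $Ax+w<b$.*

**Assumption 2. *(Sensing and communication).*** *Sensor $k$ has $q_k\ge1$ readers. Estimates of its multiplier are exchanged over a connected undirected graph with Laplacian $L_k$.*

Assumption 1 ensures that (2) has a KKT pair $(x^\star,\lambda^\star)$. The objects of Section II carry the index $k$ when built from $(L_k,S_k)$. Sensor $k$ is *balanced* if $S_k$ is, and *broadcast* if $q_k=n$.

Put $R=\operatorname{diag}\{r_iI_{N_i}\}$, $e=y-b$ and $D_k=\operatorname{diag}\{a_i^k\}_{i=1}^n$, so that $a^k=D_k\mathbf 1$ is the $k$th column of $A^\top$. The algorithm of [1] is
$$\dot x\in-\nabla f(x)-\sum_kD_k\lambda^k-\mathcal N_{\mathcal X}(x),\tag{4a}$$
$$\dot\lambda^k\in e_ks_k-L_k\lambda^k-\mathcal N_{\mathbb R^n_+}(\lambda^k).\tag{4b}$$
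In [1] the Laplacian term stands outside the projection. Every Carathéodory solution of that version solves (4), so our convergence results cover it.

We say that the algorithm **converges** if every solution satisfies $x\to x^\star$ and $\lambda^k\to\lambda_k^\star\mathbf 1$ for some KKT pair. Multipliers need not be unique. Throughout, we write
$$\ell_k=s_k^\top\lambda^k/q_k,\qquad\delta^k=\ell_k\mathbf 1-\lambda^k,\qquad\mathcal E_k=\delta^{k\top}L_k\delta^k/q_k .$$

### A. The dual dynamics of one sensor

Drop the index $k$ and write (4b) as $\dot\lambda=es-L\lambda+\nu$, where $\nu\ge0$ and $\nu_i\lambda_i=0$.

**Lemma III.1.** *Suppose $e$ is bounded. Then:*

1. *$\nu^\top\dot\lambda=0$ and $\nu_U=0$;*
2. *$\delta$ is bounded;*
3. *if $S$ is balanced, $\delta_S$ and $\dot\delta_S$ are integrable on $[0,\infty)$.*

*Proof:* On $\{t:\lambda_i(t)=0\}$ we have $\dot\lambda_i=0$ almost everywhere. For $i\in U$, this reads $-(L\lambda)_i+\nu_i=0$, with both terms nonnegative. This proves 1).

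Since $\nu^\top\lambda_\perp\le0$,
$$\tfrac12\tfrac d{dt}\|\lambda_\perp\|^2\le|e|\,\|s\|\,\|\lambda_\perp\|-\mu\|\lambda_\perp\|^2 .$$
Together with (3), this proves 2).

For 3), let $u$ be the component of $\lambda$ orthogonal to $\mathcal K$. The vector $\lambda-u$ is constant on $S$, with value $\ell$ because $s^\top u=0$. Hence $u_S=-\delta_S$ and $\nu^\top u=-\ell\,\mathbf 1^\top\nu\le0$. As $\mathcal K$ is $L$-invariant and contains $s$ and $\mathbf 1$, we obtain $\frac12\frac d{dt}\|u\|^2\le-\mu\|u\|^2$. Thus $u$ decays exponentially.

For $i,l\in S$, the difference $g=\lambda_i-\lambda_l$ satisfies $\dot g=\nu_i-\nu_l-g_1$, where $g_1=(Lu)_i-(Lu)_l$ is integrable. Complementarity on $\{g\ne0\}$, and $\dot g=0$ on $\{g=0\}$, give
$$\tfrac d{dt}|g|\le|g_1|-|\nu_i-\nu_l|.$$
So $\nu_i-\nu_l$ and $\dot g$ are integrable. Each entry of $\delta_S$ is an average of such differences $g$. ∎

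### B. Convergence analysis

For $\bar x\in\mathcal X$ and $\bar\lambda\in\mathbb R^m_+$, consider
$$V=\tfrac12\|x-\bar x\|^2+\sum_k\tfrac1{2q_k}\|\lambda^k-\bar\lambda_k\mathbf 1\|^2 .$$

**Lemma III.2.** *Under Assumptions 1 and 2, all solutions of (4) are bounded. If $(\bar x,\bar\lambda)$ is a KKT pair, then*
$$\dot V\le(x-\bar x)^\top\sum_kD_k\delta^k-\sum_k\mathcal E_k.\tag{5}$$

*Proof:* Discard the normal cone terms and use $D_k\lambda^k=a^k\ell_k-D_k\delta^k$. This bounds $\dot V$ by the right side of (5) plus
$$-(x-\bar x)^\top(\nabla f(x)+A^\top\bar\lambda)+(\ell-\bar\lambda)^\top(A\bar x+w-b).$$
Both terms are nonpositive at a KKT pair.

Now take a Slater point $\bar x$ and $\bar\lambda=0$. Since $x$ and all $\delta^k$ are bounded, $\dot V\le K-c\,\mathbf 1^\top\ell$ for some $K,c>0$. This is negative when $V$ is large. ∎

Let $\varphi_\theta(\omega)=1/(1+\mathrm j\theta\omega)$ for $\theta\in\mathbb R$. We call the functions
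$$\psi_k(\omega)=\frac{1+\mathrm j\gamma_k\omega+\kappa\omega^2z_k(\omega)}{1+\kappa\omega^2},\qquad k=1,\dots,m,\tag{6}$$
*admissible* if $\kappa\ge0$, $\gamma_k\in\mathbb R$, and each $z_k$ is a finite nonnegative combination of the $\varphi_\theta$.

Let $\mathcal W_k(\omega)$ consist of those $v\in\mathbb C^n$ for which $(\mathrm j\omega I+L_k)v$ vanishes on $U_k$. If sensor $k$ is balanced, we also require $v$ to be constant on $S_k$. Define
$$d_k(v)=\psi_k\frac{s_k^\top v}{q_k}\mathbf 1-v,\qquad E_k(v)=\frac1{q_k}\operatorname{Re}\big[\psi_k\,v^*(L_k-\mathrm j\omega I)v\big].$$

**Theorem III.3. *(Convergence under a frequency condition).*** *Let Assumptions 1 and 2 hold with all $r_i>0$. Suppose there are admissible $\psi_k$ and $\rho\in(0,1)$ such that*
$$\Big\|R^{-1/2}\sum_kD_kd_k(v^k)\Big\|^2\le4\rho\sum_kE_k(v^k)\tag{7}$$
*for all $\omega\in\mathbb R$ and $v^k\in\mathcal W_k(\omega)$. Then (4) converges.*

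This contains [1, Theorem III.3], where $R=rI$. Indeed, restrict the LMI there to disagreement vectors and take a Schur complement. For some $\rho<1$, this gives
$$\Big\|\sum_kD_k\delta^k\Big\|^2\le4\rho r\sum_k\frac{\delta^{k\top}L_k\delta^k}{q_k}\quad\text{for all }\delta^k\perp s_k,\tag{8}$$
which implies (7) with $\psi_k\equiv1$. Section IV shows that the improvement is strict.

*Proof:* Fix a solution and a KKT pair, and put $e^\star=Ax^\star+w-b$. By Lemma III.2 the solution is bounded and Lipschitz.

For $T>1$, let $\chi$ be the piecewise linear cutoff equal to one on $[1,T]$ and zero outside $[0,T+1]$. Set
$$X=\chi(x-x^\star),\quad\Lambda^k=\chi(\lambda^k-\lambda_k^\star\mathbf 1),\quad F^k=\dot\Lambda^k+L_k\Lambda^k-s_ka^{k\top}X .$$
Below, $K$ denotes constants independent of $T$.

*Step 1: dual inequalities.* Drop the index $k$ and define
$$J(M)=\frac1{2\pi}\int\operatorname{Re}\big[M(\omega)\hat F^*\hat\Lambda\big]d\omega .$$
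The function $F$ is bounded uniformly in $T$, is supported in $[0,T+1]$, and equals $\nu+e^\star s$ on $[1,T]$. On $[1,T]$, complementarity and Lemma III.1 give $F^\top\Lambda\le0$ and $F^\top\dot\Lambda=qe^\star\dot\ell$. By Parseval's identity,
$$J(1)\le K,\qquad|J(\mathrm j\omega)|\le K.$$

If $t$ and $t-t'$ lie in $[1,T]$, then $\nu(t)^\top\lambda(t)=0\le\nu(t)^\top\lambda(t-t')$, so
$$F(t)^\top(\Lambda(t)-\Lambda(t-t'))\le qe^\star(\ell(t)-\ell(t-t')).$$
The integral of the right side telescopes. The remaining $t\in[0,T+1]$ have measure at most $2+|t'|$. Hence $J(1-e^{-\mathrm j\omega t'})\le K(1+|t'|)$ for all real $t'$.

Since $\varphi_\theta=\int_0^\infty e^{-u}e^{-\mathrm j\omega\theta u}du$, we obtain $J(1-\varphi_\theta)\le K$ for each fixed $\theta$. The identity
$$\omega^2\varphi_\theta=-\mathrm j\omega/\theta+(1-\varphi_\theta)/\theta^2$$
then gives $J(\omega^2\varphi_\theta)\le K$ for $\theta\neq0$.

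For $\theta=0$, write $\Delta u=u(\cdot+\epsilon)-u$. Monotonicity of the normal cone gives
$$\tfrac12\tfrac d{dt}\|\Delta\lambda\|^2\le-\Delta\lambda^\top(L\Delta\lambda-sa^\top\Delta x).$$
Integrate over $[1,T]$, divide by $\epsilon^2$, and let $\epsilon\to0$. Dominated convergence yields
$$J(\omega^2)=\int\dot\Lambda^\top(L\dot\Lambda-sa^\top\dot X)\,dt\le K .$$
Altogether, $J_k((1+\kappa\omega^2)\psi_k)\le K$.

*Step 2: primal inequalities.* Strong convexity gives
$$\tfrac12\tfrac d{dt}\|\Delta x\|^2\le-\Delta x^\top\Big(R\Delta x+\sum_kD_k\Delta\lambda^k\Big).$$
The same holds with deviations from the KKT pair in place of increments. Arguing as above,
$$\int X^\top\Big(RX+\sum_kD_k\Lambda^k\Big)dt+\kappa\int\dot X^\top\Big(R\dot X+\sum_kD_k\dot\Lambda^k\Big)dt\le K .$$
Adding the inequalities of Step 1 with weights $1/q_k$ gives $Q(X,\Lambda)\le K$, where
$$Q=\frac1{2\pi}\int(1+\kappa\omega^2)\Big[\hat X^*R\hat X-\operatorname{Re}\sum_k\hat X^*D_kd_k(\hat\Lambda^k)+\sum_kE_k(\hat\Lambda^k)\Big]d\omega .$$

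*Step 3: passing to $\mathcal W_k$.* For each sensor, define $\Lambda_0$ on $S$ as $\chi(\ell-\lambda^\star)\mathbf 1$ if $S$ is balanced, and as $\Lambda_S$ otherwise. On $U$, let it solve $(\dot\Lambda_0+L\Lambda_0)_U=0$ and vanish for $t\le0$. Then $\hat\Lambda_0(\omega)\in\mathcal W(\omega)$.

The difference $c=\Lambda-\Lambda_0$ satisfies
$$c_S\in\{-\chi\delta_S,\,0\},\qquad(\dot c+Lc)_U=\dot\chi\,(\lambda-\lambda^\star\mathbf 1)_U .$$
By Lemma III.1 and $L_{UU}\succ0$, both $c$ and $\dot c$ are bounded in $L^1$ and $L^\infty$, uniformly in $T$.

The form $Q$ is a finite sum of terms $\int u\,(\pi*v)\,dt$. Here $\pi$ is a fixed finite signed measure, and $u,v$ are components of $X,\Lambda$ or their first derivatives. For the only term of apparently higher order, this follows from
$$\operatorname{Re}(-\mathrm j\omega^3\varphi_\theta)=\omega^2\operatorname{Re}(\varphi_\theta-1)/\theta\qquad(\theta\ne0),$$
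the left side being zero for $\theta=0$. The $L^1$–$L^\infty$ estimate therefore gives $Q(X,\Lambda_0)\le K$.

By (7) and Young's inequality, the bracket in $Q(X,\Lambda_0)$ is at least $(1-\rho)\hat X^*R\hat X$. Letting $T\to\infty$ proves $x-x^\star\in L^2$.

*Step 4: convergence to a point.* The primal optimizer is unique. For every KKT pair, (3) and (5) give
$$\dot V\le K\|x-x^\star\|^2-\tfrac12\sum_k\mathcal E_k .$$
Hence $V$ has a limit and $\delta^k\in L^2$. Lipschitz continuity implies $x\to x^\star$ and $\delta^k\to0$.

A solution in the limit set has $x\equiv x^\star$, $\lambda^k=\ell_k\mathbf 1$ and $\dot\ell_k\in e_k^\star-\mathcal N_{\mathbb R_+}(\ell_k)$. Since $e^\star\le0$, it is eventually constant. The limit set thus contains an equilibrium with consensus, that is, a KKT pair. The function $V$ centered there tends to zero along a subsequence, so its limit is zero. ∎

### C. An explicit test and its sharpness

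Define
$$\sigma_k=\begin{cases}\sqrt n\,\|L_k^\dagger s_k\|=q_k\varsigma_k&\text{if sensor }k\text{ is balanced},\\ n/(2\mu_k)&\text{otherwise}.\end{cases}$$
Broadcast sensors have $\sigma_k=0$.

**Lemma III.4.** *Let $q_k<n$ and $\sigma'>\sigma_k$. There are $\gamma_k,z_k$ as in (6) such that, for all sufficiently large $\kappa$,*
$$\|d_k(v)\|^2\le2\sigma'E_k(v)\quad\text{for all }\omega\in\mathbb R,\ v\in\mathcal W_k(\omega).$$

*Proof:* Drop the index $k$. If $S$ is not balanced, take $\gamma=0$ and $z=1$, and use (3).

If $S$ is balanced, $\mathcal W(\omega)$ is spanned by $v=(I+\mathrm j\omega\Theta)^{-1}\mathbf 1$. Let $\theta\ge0$ be the finitely valued random variable defined by $\mathbb E\,g(\theta)=\mathbf 1^\top g(\Theta)\mathbf 1/n$ for all functions $g$. It has mean $\bar h$, standard deviation $\varsigma>0$, and mass $q/n$ at zero. Put
$$\tau=\mathbb E\varphi_\theta,\qquad p=|\varphi_\theta|^2=\frac1{1+\omega^2\theta^2},\qquad\gamma=\varsigma-\bar h .$$

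The vector $(L+\mathrm j\omega I)v$ is supported on $S$, where $v=1$. Hence $v^*(L+\mathrm j\omega I)v=\mathbf 1^\top(L+\mathrm j\omega I)v=\mathrm j\omega n\tau$. It follows that $\|d(v)\|^2=nG(\psi)$ and $E(v)=\frac nqB(\psi)$, where
$$G(\psi)=\mathbb E|\psi-\varphi_\theta|^2,\qquad B(\psi)=\operatorname{Re}\big(\psi\,\overline{\mathrm j\omega\tau}\big).$$

We first find $z$ such that, for some $c>0$ and all $\omega$,
$$G(z)\le2\varsigma B(z),\qquad B(z)\ge\frac{c\,\omega^2}{1+\omega^2}.\tag{9}$$
We use Chebyshev's sign-change argument. If $\mathbb Eg(\theta)=0$, with $g\le0$ below some point and $g\ge0$ above it, then $\mathbb E[pg]\le0$, because $p$ is nonincreasing in $\theta$.

*Case $\varsigma>\bar h$.* Take $z=\varphi_{-\gamma}$. Direct calculation gives
$$B(z)=\omega^2|z|^2\,\mathbb E[p(\gamma+\theta)],\qquad G(z)=\omega^2|z|^2\,\mathbb E[p(\gamma+\theta)^2].$$
The function $(\gamma+\theta)^2-2\varsigma(\gamma+\theta)=(\theta-\bar h)^2-\varsigma^2$ has mean zero. On $[0,\infty)$ it changes sign only at $\bar h+\varsigma$, from negative to positive. This proves the first part of (9). The second follows from $\mathbb E[p(\gamma+\theta)]\ge\gamma q/n$.

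*Case $\varsigma\le\bar h$.* Take $\alpha=\varsigma/\bar h$ and $z=\alpha+(1-\alpha)\tau$. With $P_l=\mathbb E[p\theta^l]$, we have $\tau=P_0-\mathrm j\omega P_1$ and $1-P_0=\omega^2P_2$. Thus $B(z)=\alpha\omega^2P_1$, which gives the second part of (9). Also,
$$G(z)=\mathbb E|\varphi_\theta-\tau|^2+\alpha^2|1-\tau|^2=\omega^2(P_0P_2-P_1^2)+\alpha^2\omega^2|\mathbb E[\theta\varphi_\theta]|^2 .$$
By Cauchy–Schwarz, $|\mathbb E[\theta\varphi_\theta]|^2\le\bar hP_1$.

Let $\theta_0=\mathbb E\theta^2/\bar h$. The sign-change argument for $\theta(\theta-\theta_0)$ gives $P_2\le\theta_0P_1$. Moreover,
$$P_0-\frac{P_1^2}{P_2}=\min_{u\in\mathbb R}\mathbb E[p(1-u\theta)^2]\le\mathbb E(1-\theta/\theta_0)^2=1-\frac{\bar h}{\theta_0}.$$
Therefore $P_0P_2-P_1^2\le(\theta_0-\bar h)P_1=\varsigma^2P_1/\bar h$. This yields $G(z)\le2\varsigma^2\omega^2P_1/\bar h=2\varsigma B(z)$ and proves (9).

To finish, let $\varsigma'=\sigma'/q>\varsigma$ and $H=2\varsigma'B-G$, a concave function of $\psi$. We have
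$$\omega^{-2}H(1+\mathrm j\gamma\omega)=2\varsigma'\,\mathbb E[p(\gamma+\theta)]-\mathbb E|\gamma+\theta\varphi_\theta|^2 .$$
This is bounded in $\omega$ and tends to $2\varsigma(\varsigma'-\varsigma)>0$ as $\omega\to0$. By (9), $H(z)$ is nonnegative, and is bounded away from zero outside any neighborhood of $\omega=0$. For all large $\kappa$, concavity therefore gives, at every frequency,
$$(1+\kappa\omega^2)H(\psi)\ge H(1+\mathrm j\gamma\omega)+\kappa\omega^2H(z)\ge0 .$$
This is the claimed inequality. ∎

**Theorem III.5. *(Convergence under a test at each actuator).*** *Under Assumptions 1 and 2, algorithm (4) converges if*
$$\sum_{k=1}^m\sigma_k\,a_i^ka_i^{k\top}\prec2r_iI_{N_i},\qquad i=1,\dots,n.\tag{10}$$

*Proof:* Condition (10) forces $r_i>0$. For broadcast sensors take $\psi_k=1$, so that $d_k$ and $E_k$ vanish on $\mathcal W_k$. The sums below run over the other sensors.

Choose $\sigma_k'>\sigma_k$ and $\rho\in(0,1)$ with $\sum_k\sigma'_ka_i^ka_i^{k\top}\preceq2\rho r_iI$ for all $i$. Apply Lemma III.4 with a common $\kappa$. Then
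$$\sum_i\frac1{r_i}\Big\|\sum_ka_i^kd_{k,i}\Big\|^2\le2\rho\sum_k\frac{\|d_k\|^2}{\sigma_k'}\le4\rho\sum_kE_k,$$
which is (7). ∎

**Theorem III.6. *(Sharpness).*** *Fix graphs and reader sets satisfying Assumption 2. Suppose that either*

*(a) some sensor $k$ is balanced but not broadcast, and another sensor is broadcast; or*

*(b) $n\ge3$, and there are sensors with $S_k=\{k\}$, $k=1,\dots,n$, that share a vertex-transitive weighted graph.*

*For every $\epsilon>0$, some problem with scalar inputs and strongly convex quadratic costs satisfies Assumption 1 and*
$$\sum_l\sigma_l(a_i^l)^2<(2+\epsilon)r_i,\qquad i=1,\dots,n,$$
*while (4) has a nonconstant periodic solution. In case (a), only sensor $k$ contributes to the sum, so its weight $\sigma_k$ in (10) cannot be lowered.*

*Proof:* Give all other sensors zero rows in $A$, slack constraints and zero multipliers. For the remaining rows, chosen below, consider
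$$\Gamma(\omega)=\sum_l\mathrm j\omega D_l(\mathrm j\omega I+L_l)^{-1}s_la^{l\top}=\Gamma_0+\mathrm j\omega\Gamma_1+O(\omega^2),$$
where
$$\Gamma_0=\sum_l\frac{q_l}na^la^{l\top},\qquad\Gamma_1=\sum_lD_lL_l^\dagger s_la^{l\top}.$$
We choose these rows and a vector $v$ so that:

- $v$ is an eigenvector of $\Gamma_0$ for a simple positive eigenvalue;
- $a^{l\top}v>0$ for each of the rows;
- $r_0:=-v^\top\Gamma_1v/\|v\|^2$ is positive, and $\sum_l\sigma_l(a_i^l)^2=2r_0$ for every $i$.

In case (a), put $u=nL_k^\dagger s_k/\sigma_k$, $v=\mathbf 1-u$ and $v'=\mathbf 1+u$. Then $v\perp v'$ and $\|v\|^2=\|v'\|^2=2n$. Take $a^k=\mathbf 1$, and give the broadcast sensor the row $\sqrt{q_k/n}\,(v-v'/4)^\top$. This gives
$$\Gamma_0=\frac{q_k}n\Big(\frac54vv^\top+\frac5{16}v'v'^\top\Big),\qquad v^\top\Gamma_1v=-n\sigma_k .$$
All three requirements hold, with $r_0=\sigma_k/2$.

In case (b), transitivity makes all $\sigma_k$ equal to one number $\sigma$. Take $v=\mathbf 1$ and the rows of
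$$\frac1{\sqrt n}\mathbf 1\mathbf 1^\top-\frac{\sqrt n}\sigma L^\dagger .$$
Each row sums to $\sqrt n$, and each column has squared norm 2. The matrix $\Gamma_0=\mathbf 1\mathbf 1^\top/n+(L^\dagger)^2/\sigma^2$ has eigenvalue 1 at $v$. Its other $n-1\ge2$ eigenvalues are positive and sum to 1, so this eigenvalue is simple. Finally, $v^\top\Gamma_1v=-n\sigma$, so $r_0=\sigma$.

In both cases, $\Gamma(\omega)$ has an eigenvalue $\vartheta(\omega)=\vartheta_0-\mathrm j\omega r_0+O(\omega^2)$ with $\vartheta_0>0$. For small $\omega>0$, set
$$\alpha=\frac{\omega}{\sqrt{\operatorname{Re}\vartheta(\omega)}},\qquad r=-\frac{\operatorname{Im}\vartheta(\omega)}\omega .$$
Use the plant matrix $\alpha A$, with $w_l=b_l$ on the chosen rows, and take
$$\mathcal X=[-1,1]^n,\qquad f(x)=\tfrac12\alpha^2r\|x\|^2-\alpha\mathbf 1^\top Ax .$$
A small negative multiple of $v$ is a Slater point.

Let $x_0$ be a sufficiently small eigenvector of $\Gamma(\omega)$ for $\vartheta(\omega)$, and put
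$$x=\operatorname{Re}(x_0e^{\mathrm j\omega t}),\qquad\lambda^l=\mathbf 1+\alpha\operatorname{Re}\big((\mathrm j\omega I+L_l)^{-1}s_la^{l\top}x_0e^{\mathrm j\omega t}\big).$$
These functions stay in the interior of their constraint sets and satisfy (4b). They satisfy (4a) because $-\omega^2+\mathrm j\omega\alpha^2r+\alpha^2\vartheta(\omega)=0$.

For this problem $r_i=\alpha^2r$, and $\sum_l\sigma_l(\alpha a_i^l)^2/r_i=2r_0/r\to2$ as $\omega\to0$. ∎

### D. General case: convex costs and arbitrary coupling

Theorem III.6 shows that (4) needs a coupling condition. It also needs curvature: with one broadcast sensor, $w=b$ and $f=-a^\top x$, it contains a harmonic oscillator at every gain. We now remove both requirements by changing the primal update.

Designate one reader for each sensor and let any others ignore the measurement, so that $q_k=1$. Define
$$h^k=\Theta_k\mathbf 1,\qquad\eta^k=\Theta_k^3\mathbf 1,\qquad c_i^k=h_i^k(1-h_i^k)^2+2(L_k)_{ii}(h_i^k)^2+\eta_i^k .$$
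These numbers depend only on the graph and the reader, and vanish at the reader. They can be obtained in advance by neighbor communication, since $\Theta u$ is the exponentially stable equilibrium of $\dot v_U=(u-Lv)_U$, $v_S=0$.

Each actuator extrapolates its multiplier estimates over its own mean hitting time:
$$\begin{aligned}p_i^k&=\lambda_i^k-h_i^k(L_k\lambda^k)_i,\\ \dot x_i&\in-\nabla f_i(x_i)-\sum_ka_i^kp_i^k-\beta_i(x_i-\xi_i)-\mathcal N_{\mathcal X_i}(x_i),\\ \dot\xi_i&=x_i-\xi_i.\end{aligned}\tag{11}$$
The dual update remains (4b), which already computes $(L_k\lambda^k)_i$.

**Theorem III.7. *(Convergence for every coupling).*** *Let Assumptions 1 and 2 hold, with $r_i=0$ allowed and one designated reader per sensor. Let each actuator choose $\beta_i>\sum_kc_i^k\|a_i^k\|^2$. Then every solution of (11), (4b) satisfies $x,\xi\to x^\star$ and $\lambda^k\to\lambda_k^\star\mathbf 1$ for some KKT pair of (2).*

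*Proof:* Fix a sensor and drop its index. We have $\delta_S=0$ and $\dot\delta_U=\dot\ell\,\mathbf 1-L_{UU}\delta_U$. Put $\zeta=(\operatorname{diag}\{h\}-\Theta)\delta$. This matrix annihilates the indicator of $U$, so
$$\dot\zeta=\delta-\operatorname{diag}\{h\}L\delta=\ell\mathbf 1-p.\tag{12}$$
The prediction error is thus an exact derivative.

A symmetric, entrywise nonnegative matrix $Z$ satisfies $Z\preceq\operatorname{diag}\{Z\mathbf 1\}$. Apply this to $L_{UU}^{-1}$ and $L_{UU}^{-3}$ and invert. Using also $L\preceq2\operatorname{diag}\{L_{ii}\}$, we see that each of
$$\sum_{i\in U}\frac{\delta_i^2}{h_i},\qquad\sum_{i\in U}\frac{(\Theta\delta)_i^2}{\eta_i},\qquad\sum_{i\in U}\frac{(L\delta)_i^2}{2L_{ii}}$$
is at most $\mathcal E=\delta^\top L\delta$. Since $\dot\zeta_i-\zeta_i=(1-h_i)\delta_i+(\Theta\delta)_i-h_i(L\delta)_i$, Cauchy–Schwarz gives
$$\sum_{i\in U}(\dot\zeta_i-\zeta_i)^2/c_i\le3\mathcal E.\tag{13}$$

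Center $V$ at any KKT pair. The calculation in Lemma III.2, together with (12), gives
$$\dot V\le(x-x^\star)^\top\sum_kD_k\dot\zeta^k-\sum_i\beta_i(x_i-x_i^\star)^\top(x_i-\xi_i)-\sum_k\mathcal E_k .$$
Define
$$W=V+\sum_i\frac{\beta_i}2\|\xi_i-x_i^\star\|^2-(\xi-x^\star)^\top\sum_kD_k\zeta^k .$$
Young's inequality and (13) yield
$$\begin{aligned}\dot W&\le-\sum_i\beta_i\|x_i-\xi_i\|^2+(x-\xi)^\top\sum_kD_k(\dot\zeta^k-\zeta^k)-\sum_k\mathcal E_k\\&\le-\sum_i\Big(\beta_i-\sum_kc_i^k\|a_i^k\|^2\Big)\|x_i-\xi_i\|^2-\frac14\sum_k\mathcal E_k .\end{aligned}$$

Compactness of $\mathcal X$ bounds $x$ and hence $\xi$, and Lemma III.1 bounds $\zeta^k$. Thus $W$ is bounded below, and the solution is bounded and Lipschitz. Integrating the last inequality shows that $x-\xi\to0$ and $\delta^k\to0$.

On the limit set, $x=\xi$ is constant and $p^k=\lambda^k=\ell_k\mathbf 1$. The equation of any nonreader gives $\dot\ell_k=0$. Every limit point is therefore a KKT pair.

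Center $W$ at one such point. Then $W$ is nonincreasing and tends to zero along a subsequence, so $W\to0$. Its last term tends to zero as well, which proves convergence. ∎

## IV. Examples

We compare (10) with the LMI. In the first two examples there is one sensor, inputs are scalar, and $a_i=r_i=1$.

*One reader on any graph.* Let $L=gL_0$, and compute $h,\bar h,\varsigma$ from $L_0$. Taking $\delta=h$ in (8) shows that the LMI requires
$$g>\frac{\bar h^2+\varsigma^2}{4\bar h}=\frac\varsigma2+\frac{(\bar h-\varsigma)^2}{4\bar h}.$$
Theorem III.5 requires only $g>\varsigma/2$.

*Complete graphs.* Let all edges have weight $g$, and let $q<n$. Taking $\delta=\mathbf 1-s$ in (8) shows that the LMI requires $g>1/4$. Theorem III.5 requires only
$$g>\frac{\sqrt{q(n-q)}}{2n}.$$
For $q=1$, this is smaller by the factor $n/(2\sqrt{n-1})>\sqrt n/2$.

*The three-area ring.* The voltage regulation study in [1] uses a ring of three actuators, with each voltage read in one area. With edge weight $g$, every sensor has $\sigma_k=\sqrt2/(3g)$. If $A_i$ is the $i$th block of columns of $A$, condition (10) for the linear model becomes
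$$g>\frac{\sqrt2}6\max_i\frac{\|A_i\|^2}{r_i}.$$
By Theorem III.6(b), no smaller constant is valid for all problems on this architecture.

## V. Conclusions and Outlook

For strongly convex costs, the LMI of [1] can be replaced by a strictly weaker condition. For balanced sensors, the resulting test depends on the spread of the mean hitting times, and it is optimal in the two settings of Theorem III.6. With one designated reader per sensor, compensating for those times and adding local damping gives convergence for all convex $C^1$ costs and all positive edge weights.

Sharpness here is a worst-case statement, and individual problems may converge when (10) fails. We have not determined the optimal weights for unbalanced sensors or for networks outside Theorem III.6. Directed graphs and plant dynamics are also left for future work.
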